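# A Lévy–Khintchine Theorem for Infinite-Width Limits of Neural Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing classifications of infinite-width limits fix a Gaussian initialization and vary a few power-law exponents. We ask which limits arise when the law of a neuron and the learning rates depend on the width arbitrarily. We answer this for leaky ReLU classifiers with one hidden layer of i.i.d. neurons. Assuming only that the logits converge in law for almost every training routine, we prove that the limit consists of a deterministic part, a Gaussian process, and a Poisson process of finite-size neurons. We determine exactly which combinations occur. The list contains the mean-field and kernel limits, and also limits that have both a random initial output and an evolving kernel. One obstruction holds for every initialization: if the product of input and output weight increments survives, then the initial output has no Gaussian part. Finally, we show that no limit reproduces the kernel fluctuations of a finite net.

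## 1 Introduction

The behavior of a wide net depends on how its hyperparameters scale with the width. One scaling gives the neural tangent kernel (NTK) limit (Jacot et al., 2018), whose initial output is random and whose kernel is constant. Another gives the mean-field (MF) limit (Mei et al., 2018; Chizat & Bach, 2018), which is deterministic and learns features.

Golikov (2020a) placed both in a family of power-law scalings of a Gaussian net. Using heuristic rules for exponents, he derived sufficient conditions for a non-trivial limit. He compared the limits by the terms of the output that they retain, notably the term $f_{aw}$ that is bilinear in the weight increments.

Gaussian weights and power laws are choices of the analyst, so the resulting list need not be complete. We remove both restrictions and ask:

1. What are all the limits of a net with i.i.d. neurons?
2. Which of a random initial output, an evolving kernel and the term $f_{aw}$ can survive together?
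3. Does some limit reproduce the fluctuations of a finite net?

Section 2 reviews earlier work. Section 3 answers the first question. Its key step is a deterministic inequality that bounds the weights in terms of the logits, so that we need no assumption on the weights. Section 4 answers the other two questions. Proofs are in the supplementary material (SM).

## 2 Related work

**Classifications of scalings.** Golikov (2020b) found finitely many stable limits for Gaussian nets, none of which retains all the properties of a finite net. He therefore proposed the initialization-corrected mean-field (IC-MF) model, in which a fixed Gaussian process is added to the MF output. Yang & Hu (2021) classified stable power-law parameterizations of Gaussian nets of any depth. Within that class, feature learning forces the initial output to vanish. We borrow their device of quantifying over training routines. We treat only one hidden layer, but assume no Gaussianity, moment bounds, symmetry, power laws or stability of the features.

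**Heavy-tailed limits.** Neal (1996) observed that individual neurons survive in the limit under stable priors. Lee et al. (2023) described nets with random per-neuron variances by a location parameter and a Lévy measure. These results concern the initialization. Favaro et al. (2022) obtained a random tangent kernel for stable weights. Caron et al. (2023) trained nets with unequal deterministic node scalings, and the idea that finite-size neurons can learn features beside a kernel bulk is theirs.

These works analyze chosen initializations. Our contribution is a converse for trained nets, which starts from the existence of a limit and derives its form. The probabilistic part uses the classical theory of triangular arrays (Kallenberg, 2002).

## 3 Training a one hidden layer net from an arbitrary i.i.d. initialization

Consider the net
$$f_d(x)=\sum_{r=1}^d a_r\phi(w_r^Tx),\qquad x\in\mathbb R^{d_0},\quad d_0\ge2,$$
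where $\phi(z)=\max(z,\alpha z)$, $0<\alpha<1$, and $\phi'(0)=1$. Labels are $y=\pm1$. The loss is the cross-entropy, whose negative derivative is $\chi(y,z)=y/(1+e^{yz})$.

A **scheme** specifies, for each $d$, learning rates $\eta_a,\eta_w>0$ and a law $P_d$ on $\mathbb R\times(\mathbb R^{d_0}\setminus\{0\})$. The neurons $(a_r,w_r)$ are drawn independently from $P_d$. The scalings of Golikov (2020a) are the schemes
$$a=\sigma\hat a,\quad w=\hat w,\quad \eta_a=\sigma^2\hat\eta_a,\quad\eta_w=\hat\eta_w,\qquad \sigma\propto d^{q_\sigma},\quad\hat\eta_{a/w}\propto d^{\tilde q_{a/w}},\tag{1}$$
with standard Gaussian $(\hat a,\hat w)$.

A **routine** consists of labeled points $(x_i,y_i)_{i\le n}$, non-empty batches $B_0,\dots,B_{K-1}\subset\{1,\dots,n\}$, and a schedule $\gamma_0,\dots,\gamma_{K-1}>0$. Full batches are allowed, and unused points serve as test points. Put
$$c_{ki}=\frac{\gamma_k}{|B_k|}\chi\big(y_i,f^{(k)}(x_i)\big).\tag{2}$$
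At step $k$ each neuron moves by
$$\Delta a=\eta_a\,g_k^Tw^{(k)},\qquad \Delta w=\eta_w\,a^{(k)}g_k,\qquad g_k=\sum_{i\in B_k}c_{ki}\,\phi'(w^{(k),T}x_i)\,x_i .$$

"Almost every routine" means Lebesgue-almost every choice of inputs and schedule, for each choice of $n$, $K$, labels and batches. A scheme **has a limit** if the array of logits $(f_d^{(k)}(x_i))_{k\le K,\,i\le n}$ converges in law for almost every routine. The limit is this family of laws. It is **trivial** if $f^{(k)}=f^{(0)}$ almost surely for almost every routine.

We also track the tangent kernel and the bilinear term:
$$\Theta_d^{(k)}(x,x')=\sum_r\Big[\eta_a\,\phi(w_r^{(k),T}x)\phi(w_r^{(k),T}x')+\eta_w\,(a_r^{(k)})^2\phi'(w_r^{(k),T}x)\phi'(w_r^{(k),T}x')\,x^Tx'\Big],$$
$$f_{d,aw}^{(k)}(x)=\sum_r(a_r^{(k)}-a_r)\,\phi'(w_r^{(k),T}x)\,(w_r^{(k)}-w_r)^Tx .$$

### 3.1 Analyzing finiteness

Define the **coupling** of a scheme, and the **mass** and **amplitude** of a neuron, by
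$$\eta_d=\sqrt{\eta_a\eta_w},\qquad m=\eta_wa^2+\eta_a\|w\|^2,\qquad b=a\|w\| .$$
They satisfy
$$|b|\le m/(2\eta_d).\tag{3}$$

A priori, the logits could stay finite through cancellations between very large neurons. The next lemma shows that cancellations cannot hide a large total mass at all of several step sizes.

**Lemma 1.** *Take any finite net and any input $x$. Let $F(t)$ be the logit at $x$ after one step on the single sample $x$, with the coefficient (2) set to $t$. Let $J=\lceil122/\alpha^2\rceil$. Then for every $t>0$,*
$$\alpha^2t\sum_r\big(\eta_a(w_r^Tx)^2+\eta_wa_r^2\|x\|^2\big)\le10\max_{0\le j<3J}|F(2^jt)| .$$

**Proposition 1.** *If a scheme has a limit, then the total initial mass $M_d=\sum_rm_r$ is tight. If the limit is not identically zero, then $\eta_d$ is bounded.*

For power laws, the second statement rules out the region $\tilde q_a+\tilde q_w+2q_\sigma>0$, which Golikov (2020a, SM E.5) treated heuristically.

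### 3.2 All limits

We first write the dynamics in coordinates that remain meaningful in every limit. The **type** of a neuron is $\tau=(u,v,\rho,\omega)$, where
$$u=a\sqrt{\eta_w/m},\qquad v=\|w\|\sqrt{\eta_a/m},\qquad\rho=v/\eta_d,\qquad\omega=w/\|w\| .$$
Types lie in the compact metrizable space
$$\mathbb T=\{(u,v):u^2+v^2=1,\ v\ge0\}\times[0,\infty]\times S^{d_0-1}.$$

Write $a^{(k)}=a+\sqrt{\eta_am}\,A_k$ and $w^{(k)}=w+\sqrt{\eta_wm}\,W_k$. With $\eta=\eta_d$, set
$$u_k=u+\eta A_k,\qquad v_k=v\omega+\eta W_k,\qquad s_k(x)=\phi'\big((\rho\omega+W_k)^Tx\big).$$
Gradient descent becomes $A_0=0$, $W_0=0$ and
$$A_{k+1}=A_k+g_k^Tv_k,\qquad W_{k+1}=W_k+u_kg_k,\qquad g_k=\sum_{i\in B_k}c_{ki}s_k(x_i)x_i .\tag{4}$$
With $\Lambda=\Lambda_d:=\sum_rm_r\delta_{\tau_r}$, homogeneity of $\phi$ gives
$$f^{(k)}(x)=f^{(0)}(x)+\int\Big\{A_k\phi(v_k^Tx)+u\big[\phi((\rho\omega+W_k)^Tx)-\phi(\rho\,\omega^Tx)\big]\Big\}\,d\Lambda,\tag{5}$$
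$$\Theta^{(k)}(x,x')=\int\big[\phi(v_k^Tx)\phi(v_k^Tx')+u_k^2s_k(x)s_k(x')x^Tx'\big]d\Lambda,\qquad f_{aw}^{(k)}(x)=\eta\int A_ks_k(x)W_k^Tx\,d\Lambda.\tag{6}$$

We extend these formulas to all of $\mathbb T$. If $k=0$ or $\rho=\infty$, we put $s_k(x)=\phi'(\omega^Tx)$. If $\rho=\infty$, the square bracket in (5) means $\phi'(\omega^Tx)W_k^Tx$. Then (2), (4) and (5) define a model **driven by** any triple $(\eta,f^{(0)},\Lambda)$ in which $\eta\ge0$ and $\Lambda$ is a finite measure on $\mathbb T$.

Actual neurons satisfy $v=\eta_d\rho$ and $b=mu\rho$. As $\eta_d\to\eta$, limit points of their types lie in
$$\mathbb T_\eta=\{v=\eta\rho\}\quad(\eta>0),\qquad\mathbb T_0=\{v=0\}\cup\{\rho=\infty\}.$$
Limit points of $(b,m,\tau)$ with finite $(b,m)\ne(0,0)$ lie in
$$\mathcal N_\eta=\big\{(b,m,\tau):\ (b,m)\neq(0,0),\ \ \tau\in\mathbb T_\eta,\ \ b=mu\rho\text{ if }\rho<\infty,\ \ mu=0\text{ if }\rho=\infty\big\}.$$

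**Definition.** Take $\eta\ge0$, a finite measure $\mu$ on $\mathbb T_\eta$, and a measure $\nu$ on $\mathcal N_\eta$ with $\int\min(1,b^2+m)\,d\nu<\infty$. Let $\Pi$ be a Poisson process with intensity $\nu$. A **Lévy model** is the model driven by $(\eta,f^{(0)},\Lambda)$, where
$$\Lambda=\mu+\sum_{(b,m,\tau)\in\Pi}m\,\delta_\tau\tag{7}$$
and $f^{(0)}$ is given as follows.

- *Coupled case, $\eta>0$:*
$$f^{(0)}(x)=\eta^{-1}\int uv\,\phi(\omega^Tx)\,d\Lambda .\tag{8}$$
- *Decoupled case, $\eta=0$:*
$$f^{(0)}(x)=h(x)+G(x)+\int[b]\,\phi(\omega^Tx)\,d(\Pi-\nu)+\int(b-[b])\,\phi(\omega^Tx)\,d\Pi .\tag{9}$$

In (9), $[b]$ is $b$ clipped to $[-1,1]$. The process $G$ is centered Gaussian and independent of $\Pi$. Its covariance is $\int\phi(\omega^Tx)\phi(\omega^Tx')\,d\Gamma$ for a finite measure $\Gamma$ on the sphere. The drift $h$ is any almost-everywhere limit of functions $\int\phi(\omega^Tx)\,dS_j$, where the $S_j$ are finite signed measures on the sphere. We set $h=0$ where this limit does not exist.

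**Theorem 1.**

1. *The limit of any scheme is a Lévy model. If it is not identically zero, any limit point of $\eta_d$ can be taken as its coupling $\eta$.*
2. *Every Lévy model is the limit of some scheme.*
3. *No non-trivial limit is both a coupled and a decoupled model.*

A coupled model is a mean-field cloud $\mu$, trained together with a Poisson family of ordinary neurons. The discrete-time MF limit is an example with $\nu=0$.

In a decoupled model, the part of $\mu$ at $\rho=\infty$ is a constant kernel. The rest of $\mu$ is a cloud in which only input weights move. Each Poisson neuron trains only its input weights ($\rho<\infty$), trains only its output weight ($m>0$, $u=0$), or is frozen ($m=0$). The NTK limit has $\nu=0$, $\Gamma\neq0$ and $\rho=\infty$ throughout.

Exceptional routines appear because $\phi'$ is discontinuous. SM B shows that convergence of the driving triple implies convergence of the logits on every routine for which the limit puts no mass on a kink. This holds for almost every routine. It also holds for every fixed schedule and almost all inputs when the batches are disjoint. For a prescribed schedule with reused samples, it remains a condition to check.

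### 3.3 Initializations with finite variance

With finite variances no Poisson part appears, and the scalings listed by Golikov (2020a, Section 3 and SM E) are exactly the non-trivial ones.

**Corollary 1.** *In (1), let $\hat a$ and $\hat w$ be independent and almost surely non-zero, with fixed laws, finite second moments and $\mathbb E\hat a=0$. The scheme has a non-trivial limit if and only if*
$$q_\sigma\le-\tfrac12,\qquad\max(\tilde q_a,\tilde q_w)=-1-2q_\sigma,\qquad\tilde q_a+\tilde q_w\le-2q_\sigma .$$
*The limit is then a Lévy model with $\nu=0$.*

## 4 Lévy models as approximations for finite nets

### 4.1 Which properties survive together

A finite net has a random initial output, an evolving kernel and a non-zero term $f_{aw}$. The last of these restricts the first.

**Theorem 2.** *Suppose a scheme has a limit, and for some routine some $f_{d,aw}^{(k)}(x_i)$ does not tend to zero in probability. Then, for almost every $x$, the limit law of $f_d^{(0)}(x)$ has no Gaussian part in its Lévy–Khintchine triplet. If also $a$ and $w$ are independent under each $P_d$, this law is a point mass.*

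*Moreover, the IC-MF model is not the limit of any scheme.*

The reason is inequality (3). The term $f_{aw}$ requires a positive coupling. Then $\sum_r|b_r|$ is tight, which leaves no room for a central limit effect.

The next two examples mark the boundary of this obstruction.

**Example 1: a Gaussian initial output with an evolving kernel.** In (1), take $\sigma=1/d$, $\hat\eta_a=1$ and $\hat\eta_w=d$. Let $\hat a\sim N(0,1)$ be independent of $\hat w\sim\frac12N(0,I)+\frac12N(0,dI)$. The limit starts from the Gaussian process with covariance $\frac12\mathbb E\,\phi(Z^Tx)\phi(Z^Tx')$, where $Z\sim N(0,I)$. Its kernel evolves, although $\nu=0$.

**Example 2: all three properties.** Let $(\hat a,\hat w)$ have the spherical Cauchy law on $\mathbb R^{1+d_0}$. Take $\sigma=d^{-2}$ and $\hat\eta_a=\hat\eta_w=d^2$. For Gaussian weights this scaling has a zero limit. Here the limit is coupled, $f^{(0)}$ is a $1/2$-stable process, the kernel evolves and $f_{aw}\ne0$.

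### 4.2 No limit reproduces finite-width fluctuations

Since the family of limits is so large, one might hope to fit one of its members to the fluctuations of a given net. This already fails for the kernel at initialization.

**Theorem 3.** *There are six inputs and a constant $c=c(\alpha)>0$ with the following property. Take a Gaussian net of any width $d$, with any $\sigma,\hat\eta_a,\hat\eta_w$, and put $T=d\sigma^2(\hat\eta_a+\hat\eta_w)$. Take any Lévy model. The two laws of the matrix $(\Theta^{(0)}(x_i,x_j))_{i,j\le6}$ are at distance at least $c$ in total variation, and at least $cT/\sqrt d$ in the 1-Wasserstein metric.*

The kernel of the net has mean of order $T$ and standard deviation of order $T/\sqrt d$. Hence the deterministic MF and NTK kernels with matched mean already attain the optimal Wasserstein order.

## 5 Conclusions

For leaky ReLU classifiers with one hidden layer of i.i.d. neurons, the infinite-width limits are exactly the Lévy models. They split into two families according to whether $\eta_a\eta_w$ vanishes.

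The familiar conflict between a random initial output and feature learning is a consequence of restricting the initialization. The conflict between a Gaussian part and the term $f_{aw}$ holds for every i.i.d. initialization.

We have not determined when two sets of parameters define the same Lévy model, beyond the separation of the two families. Deeper nets and the plain ReLU also remain open.

# Supplementary material

## A Finite logits force a finite mass

**Proof of Lemma 1.** Put $z_r=w_r^Tx$ and $s_r=\phi'(z_r)$. Let $S_r=\eta_az_r^2+\eta_wa_r^2\|x\|^2$ and $S=\sum_rS_r$. Then
$$F(t)=\sum_r\phi'(l_r(t))\,p_r(t),\qquad l_r(t)=z_r+t\eta_wa_rs_r\|x\|^2,\qquad p_r(t)=(a_r+t\eta_as_rz_r)\,l_r(t).$$
The polynomial $p_r$ has degree at most two and linear coefficient $s_rS_r$. The operator
$$Lp(t)=-4p(t)+5p(2t)-p(4t)$$
annihilates $1$ and $t^2$, and maps $t$ to $2t$. So a neuron whose gate $\phi'(l_r)$ is constant on $[t,4t]$ contributes at least $2\alpha^2tS_r$ to $LF(t)$.

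If the gate is not constant there, then $l_r(t_0)=0$ for some $t_0\in[t,4t]$. This gives $|a_rz_r|\le4t\eta_wa_r^2\|x\|^2$ and $l_r(t')=z_r(1-t'/t_0)$. For $t'\in[t,4t]$ we obtain
$$|p_r(t')|\le3\big(|a_rz_r|+4t\eta_az_r^2\big)\le12tS_r .$$
Such a neuron contributes at least $-120tS_r$ to $LF(t)$.

Let $t_j=8^jt$ for $0\le j<J$. The intervals $[t_j,4t_j]$ are disjoint, and each gate switches in at most one of them. For some $j$, the values $S_r$ of the switching neurons therefore sum to at most $S/J$. Then
$$LF(t_j)\ge t_j(2\alpha^2-122/J)S\ge\alpha^2tS .$$
The absolute values of the coefficients of $L$ sum to $10$, which gives the claim. ∎

**Proof of Proposition 1.** Take a routine of length $k\ge0$. Append one step on a new sample $(x,+1)$ with multiplier $2^j\gamma$. For almost every routine, $x$ and $\gamma$, the logits of all $3J$ extended routines are tight. In particular, $t=\gamma\chi(1,f_d^{(k)}(x))$ is bounded away from zero in probability.

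By Lemma 1, the sum $S$ formed from the weights at step $k$ is tight. Applying this to $d_0$ linearly independent points $x$ shows that the total mass $M_d^{(k)}$ at step $k$ is tight. The case $k=0$ is the first claim.

By (3), $|f_d^{(k)}(x_i)|\le\|x_i\|M_d^{(k)}/(2\eta_d)$. If $\eta_d\to\infty$ along a subsequence, all logits tend to zero along it, so the limit is zero. ∎

## B The model is continuous in its driving triple

Since $|c_{ki}|\le\gamma_k$, the quantities $A_k$, $W_k$ and the integrands in (5) and (6) are bounded on $\mathbb T$. The bound depends only on the routine and on an upper bound for $\eta$. In particular,
$$|f^{(k)}(x_i)-f^{(0)}(x_i)|\le C\Lambda(\mathbb T),\qquad|f^{(k)}_{aw}(x_i)|\le C\eta\,\Lambda(\mathbb T).\tag{10}$$

Given a triple and a routine, call a type **regular** if:

- $\omega^Tx_i\ne0$ for all $i$;
- when $\rho<\infty$, also $\zeta_{ki}:=(\rho\omega+W_k)^Tx_i\neq0$ for all $i$ and $1\le k\le K$.

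**Lemma 2.** *Suppose $\eta_d\to\eta$, $f_d^{(0)}(x_i)\to f^{(0)}(x_i)$ for all $i$, and $\Lambda_d\to\Lambda$ weakly. If $\Lambda$-almost every type is regular, then (5) and (6) converge at the points $x_i$ for all $k\le K$.*

*Proof.* Assume by induction that the logits, and hence the coefficients (2), converge at all steps before $k$. Let $\tau_d\to\tau$ with $\tau$ regular.

Follow (4) one step at a time. The gates of $\tau_d$ eventually equal those of $\tau$, so its increments converge to those of $\tau$. When $\rho=\infty$, the gates agree because the increments are bounded while $|\rho_d\omega_d^Tx_i|\to\infty$. For the same reason, the bracket in (5) is then eventually $\phi'(\omega^Tx_i)W_k^Tx_i$.

Thus the integrands at $\tau_d$ converge to those at $\tau$. They are uniformly bounded, so the integrals converge by the extended continuous mapping theorem. ∎

**Lemma 3.** *For a Lévy model and almost every routine, almost surely $\Lambda$-almost every type is regular.*

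*Proof.* The process $f^{(0)}-h$ is continuous in probability, so $f^{(0)}$ has a jointly measurable, positively homogeneous version. By Tonelli's theorem, we may fix an outcome and a type in $\mathbb T_\eta$, and show that this type is regular for almost every routine.

Clearly $\omega^Tx_i\ne0$ almost everywhere. Let $\rho<\infty$. By (4), $\zeta_{k+1,i}=\zeta_{ki}+\gamma_kV$, where neither $\zeta_{ki}$ nor $V$ depends on $\gamma_k$. If $\zeta_{ki}\ne0$, then $\zeta_{k+1,i}$ vanishes for at most one $\gamma_k$. This settles $\rho>0$ by induction from $k=0$.

If $\rho=0$, then $v=0$ and $u=\pm1$. We start the induction from $\zeta_{1i}=ug_0^Tx_i$, which is non-zero if $B_0=\{i\}$. Otherwise pick $l\in B_0\setminus\{i\}$ and replace $x_l$ by $tx_l$ with $t>0$. Then
$$\zeta_{1i}=C_1+C_2\,t\,\chi\big(y_l,tf^{(0)}(x_l)\big),$$
where $C_2\ne0$ whenever $x_l^Tx_i\ne0$. This function of $t$ is analytic and non-constant, so its zeros form a null set. ∎

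For the logits alone, the proof of Lemma 2 needs $\zeta_{ki}\ne0$ only for $i\in B_k$. With disjoint batches, this holds for every schedule and almost all inputs. Indeed, $\rho\omega+W_k$ does not depend on the inputs in $B_k$, so it suffices that this vector be non-zero for $k\ge1$. A step with $u_k=0$ leaves it unchanged, and $u_0=0$ implies $\rho>0$. If $u_k\neq0$ and $l\in B_k$, the new vector is a non-zero multiple of $x_l$ plus a vector independent of $x_l$. It can vanish only for $x_l$ on one line.

## C Proof of Theorem 1

### C.1 A convergence criterion

Fix inputs $x_1,\dots,x_n$, a vector $\xi\in\mathbb R^n$ and a Lipschitz function $\varphi$ on $\mathbb T$. Put
$$\Phi(\omega)=\sum_i\xi_i\phi(\omega^Tx_i),\qquad Y=b\,\Phi(\omega)+m\,\varphi(\tau).$$
For a finite net, $\sum_i\xi_if^{(0)}(x_i)+\int\varphi\,d\Lambda$ is a sum of $d$ independent copies of $Y$. For the pair (7), (9), its characteristic function at $1$ is $e^\Psi$, where
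$$\Psi=\mathrm i\sum_i\xi_ih(x_i)+\mathrm i\int\varphi\,d\mu-\frac12\int\Phi^2d\Gamma+\int\big(e^{\mathrm iY}-1-\mathrm i[b]\Phi\big)\,d\nu .$$

Suppose that
$$d\,\mathbb E(e^{\mathrm iY}-1)\to\Psi\quad\text{for all }\xi,\varphi.\tag{11}$$
Then $(\mathbb Ee^{\mathrm iY})^d\to e^\Psi$. Constant functions $\varphi$ give tightness, because $\mathbb T$ is compact, and Lipschitz functions identify the limit. So $((f_d^{(0)}(x_i))_i,\Lambda_d)$ converges in law.

If (11) holds for almost all inputs and $\eta_d\to\eta$, Lemmas 2 and 3 give convergence to the Lévy model for almost every routine. Kernels and bilinear terms converge jointly with the logits.

When $\eta>0$, it suffices to check (11) for $\xi=0$. Indeed, (8) holds for the finite net with $\eta_d$ in place of $\eta$, and it passes to the limit.

### C.2 Every limit is a Lévy model

The zero limit is a Lévy model. Otherwise, by Proposition 1, we may pass to a subsequence on which $\eta_d$ tends to any chosen limit point $\eta<\infty$. We now apply Khintchine's compactness argument jointly to amplitudes and masses.

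*Bounds.* Call $x$ good if $f_d^{(0)}(x)$ converges in law. Almost every $x$ is good. For good $x$, let $p_d$ be the characteristic function of $X=b\phi(\omega^Tx)$.

Given $\varepsilon\in(0,1/2]$, tightness provides $\delta>0$ such that $|p_d(t)^d-1|\le\varepsilon$ for all $d$ and $|t|\le\delta$. The continuous logarithm then satisfies $|d\log p_d(t)|\le2\varepsilon$, so
$$d\,|1-p_d(t)|\le4\varepsilon,\qquad|t|\le\delta.\tag{12}$$
Average the real part over $t$ and use $1-\sin(y)/y\ge\min(1,y^2)/7$. This gives
$$d\,\mathbb E\min(1,\delta^2X^2)\le28\varepsilon .$$

For a basis of good points $x_l$, the function $\max_l|\phi(\omega^Tx_l)|$ is bounded away from zero on the sphere. Hence $d\,\mathbb E\min(1,b^2)$ is bounded, and $\sup_dd\,\mathbb P(|b|>R)\to0$ as $R\to\infty$.

For the masses we have
$$\mathbb Ee^{-M_d}\le e^{-d\,\mathbb E(1-e^{-m})},\qquad\mathbb P(M_d\le R)\le e^{-d\,\mathbb P(m>R)}.$$
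Since $M_d$ is tight, $d\,\mathbb E\min(1,m)$ is bounded and $\sup_dd\,\mathbb P(m>R)\to0$.

*Compactness.* Put $\lambda=\min(1,b^2+m)$ and $\pi=m/(b^2+m)\in[0,1]$. Let $Q_d$ be the law of $(b,m,\pi,\tau)$, weighted by $d\cdot\lambda$. By the bounds above, $Q_d$ converges weakly along a further subsequence to a finite measure $Q$. We have
$$d\,\mathbb E(e^{\mathrm iY}-1)=\mathrm i\sum_i\xi_ih_d(x_i)+\int\frac{e^{\mathrm iY}-1-\mathrm i[b]\Phi}{\lambda}\,dQ_d,\qquad h_d(x)=d\,\mathbb E\,[b]\phi(\omega^Tx).\tag{13}$$

Near $b=m=0$, the numerator equals $\mathrm im\varphi-b^2\Phi^2/2+o(b^2+m)$. The integrand therefore extends to a bounded continuous function on the closure of the graph of $\pi$. Its value at $b=m=0$ is $\mathrm i\pi\varphi-(1-\pi)\Phi^2/2$.

Let $Q^0$ be the restriction of $Q$ to $\{b=m=0\}$. Define:

- $\mu$ as the $\tau$-marginal of $\pi Q^0$;
- $\Gamma$ as the $\omega$-marginal of $(1-\pi)Q^0$;
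- $\nu=(Q-Q^0)/\lambda$.

Every point in the support of $Q$ is a limit of actual neurons. Thus $\mu$ is carried by $\mathbb T_\eta$ and $\nu$ by $\mathcal N_\eta$. The integral in (13) converges to the last three terms of $\Psi$.

*The drift.* For good $x$, (12) and (13) show that $h_d(x)$ is bounded. If it had two different limit points, the limit law of $f_d^{(0)}(x)$ would equal a non-zero translate of itself, which is impossible. So $h_d(x)$ converges for every good $x$, along the subsequence already chosen.

Each $h_d$ is an integral of $\phi(\omega^Tx)$ against a finite signed measure, so the limit $h$ is an admissible drift. Hence (11) holds along the subsequence, and C.1 identifies the limit as a Lévy model. ∎

### C.3 Every Lévy model is a limit

*Step 1: finite measures.* We construct finite measures $\nu_j$ on $\mathcal N_\eta$ with $\int(e^{\mathrm iY}-1)\,d\nu_j\to\Psi$.

If $\eta>0$, only $\xi=0$ is needed. Restrict $\nu$ to $\{m>1/j\}$, and add neurons of mass $1/j$ whose types have intensity $j\mu$. Dominated convergence gives the claim.

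Let $\eta=0$. On $\{\rho=\infty\}$, the integrands for $f^{(k)}$ and $\Theta^{(k)}$ have the form $u^2I_1(\omega)+v^2I_2(\omega)$. We may therefore split each such type in $\mu$ into the types with $(u,v)=(1,0)$ and $(0,1)$, with weights $u^2$ and $v^2$. This does not change the model. Now take the sum of three measures:

1. The restriction of $\nu$ to $\{b^2+m>1/j\}$.
2. Neurons of mass $j^{-3}$ whose types have intensity $j^3\mu$. If $v=0$, replace $\rho$ by $\min(\rho,j)$ and put $b=mu\rho$, so that $|b|\le j^{-2}$. If $u=0$, put $b=0$.
3. Frozen neurons with $b=1/j$ whose directions have intensity $j^2\Gamma$.

The integrals of $e^{\mathrm iY}-1-\mathrm i[b]\Phi$ against these measures converge to the $\nu$, $\mu$ and $\Gamma$ terms of $\Psi$, respectively.

It remains to match the drift. The integral of $[b]\phi(\omega^Tx)$ against their sum equals $\int\phi(\omega^Tx)\,dS_j'$ for a finite signed measure $S_j'$. Let $S_j$ be the measures defining $h$. Add frozen neurons with $b=\pm\varepsilon_j$ and intensities $(S_j-S_j')^\pm/\varepsilon_j$, where $\varepsilon_j\le1$ and $\varepsilon_j\|S_j-S_j'\|\to0$. The drift becomes $\int\phi(\omega^Tx)\,dS_j$, and the other terms change by $o(1)$.

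*Step 2: actual neurons.* Every point of $\mathcal N_\eta$ can be approximated by actual neurons with the same direction $\omega$. If $\eta>0$, use $\eta_a=\eta_w=\eta$ and move types with $v=0$ to nearby types with $v=\varepsilon$. If $\eta=0$, use $\eta_a=\eta_w=\varepsilon$ and set
$$\sqrt\varepsilon\,(a,\|w\|)=\begin{cases}\sqrt m\,(u,\ \varepsilon\rho+\varepsilon^2),&\rho<\infty,\\(\varepsilon b/\sqrt m,\ \sqrt m),&\rho=\infty,\ m>0,\\\sqrt\varepsilon\,(b,\ 1),&m=0.\end{cases}$$

As $\varepsilon\to0$, the new amplitude $b'$ tends to $b$, and $m'\delta_{\tau'}$ tends to $m\delta_\tau$ in the bounded-Lipschitz norm. Since $\nu_j$ is finite, we can choose $\varepsilon\le1/j$ with
$$\int\min\big(1,\ |b'-b|+\|m'\delta_{\tau'}-m\delta_\tau\|_{BL}\big)\,d\nu_j\le1/j .$$
The image $\nu_j'$ of $\nu_j$ then also satisfies $\int(e^{\mathrm iY}-1)\,d\nu_j'\to\Psi$.

*Step 3: the scheme.* Let $j=j(d)\to\infty$ so slowly that $\|\nu_j'\|\le d$ for large $d$. Use the learning rates of Step 2. Let $P_d$ be $\nu_j'/d$, with the remaining probability placed on a neuron with $a=0$ and $m=d^{-2}$. Then
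$$d\,\mathbb E(e^{\mathrm iY}-1)=\int(e^{\mathrm iY}-1)\,d\nu_j'+O(1/d),$$
so (11) holds and $\eta_d\to\eta$. ∎

### C.4 The two families are distinct

Train for two steps on one generic sample $(x,+1)$, with coefficients $c_0,c_1$. The ratio
$$R=\frac{f^{(2)}(x)-f^{(1)}(x)}{c_1},\qquad c_1=\gamma_1\chi\big(1,f^{(1)}(x)\big),$$
is a function of the logits. If $\eta=0$, then (4) and (5) give $|R|\le\|x\|^2\Lambda(\mathbb T)$. The laws of $R$ are then tight over all schedules.

Let $\eta>0$. The integrand in (5) equals $\eta^{-1}[u_k\phi(v_k^Tx)-u_0\phi(v_0^Tx)]$. For almost every $\gamma_0$, Lemma 3 and dominated convergence show that, as $\gamma_1\to0$,
$$R\to\Theta^{(1)}(x,x)\ge\alpha^2\int\big[(v_1^Tx)^2+u_1^2\|x\|^2\big]\,d\Lambda\quad\text{almost surely}.$$
Here
$$u_1=u+\eta c_0s_0(x)\,v\,\omega^Tx,\qquad v_1^Tx=v\,\omega^Tx+\eta c_0s_0(x)\,u\|x\|^2 .$$
If $\omega^Tx\neq0$, at least one of these diverges as $\gamma_0\to\infty$. By Fatou's lemma, $\Theta^{(1)}(x,x)\to\infty$ on the event $\{\Lambda\ne0\}$.

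For a non-trivial model this event has positive probability. The laws of $R$ are then not tight over any full-measure set of schedules, so no decoupled model has the same laws. ∎

## D Consequences and examples

**Proof of Corollary 1.** By the central limit theorem, $f_d^{(0)}(x)$ is tight for almost every $x$ exactly when $q_\sigma\le-1/2$. By the law of large numbers, $M_d$ is asymptotic to a positive multiple of $d^{1+2q_\sigma+\max(\tilde q_a,\tilde q_w)}$. Also $\eta_d\propto d^{q_\sigma+(\tilde q_a+\tilde q_w)/2}$. Necessity follows from Proposition 1 and (10).

Conversely, assume the three conditions. For each value of $(\hat a,\hat w)$, both $d\cdot m$ and $\tau$ converge, and $d\cdot m\le C(\hat a^2+\|\hat w\|^2)$. So $\Lambda_d$ tends in probability to a deterministic $\mu\ne0$. The initial logits have a centered Gaussian limit, possibly zero, and $\eta_d$ converges. Lemmas 2 and 3 now apply.

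For one step on $(x,+1)$, formula (5) gives
$$\liminf_{\gamma_0\to0}\frac{f^{(1)}(x)-f^{(0)}(x)}{c_0}\ge\alpha^2\int\big(v^2(\omega^Tx)^2+u^2\|x\|^2\big)\,d\mu .$$
This is positive for almost every $x$, so the limit is non-trivial. ∎

**Proof of Theorem 2.** We may assume that the limit is not zero. By Proposition 1 and (10), $\eta_d$ has a limit point $\eta\in(0,\infty)$. By Theorem 1, $f^{(0)}(x)$ has the form (8). It is a constant plus an absolutely convergent Poisson sum, so it has no Gaussian part.

If $a$ and $w$ are independent, then for every $\varepsilon>0$,
$$d\,\mathbb P(mu^2>\varepsilon,\ mv^2>\varepsilon)\le d\,\mathbb P(m>\varepsilon)^2=O(1/d).$$
The event is open, so the measure $\nu$ constructed in C.2 is carried by $\{uv=0\}$. Only $\mu$ contributes to (8), and $f^{(0)}(x)$ is deterministic.

The IC-MF model is driven by $\eta>0$, a deterministic $\Lambda\ne0$ on $\mathbb T_\eta$, and a non-degenerate Gaussian $f^{(0)}$. Neither C.4 nor the proof of Lemma 3 uses (8), so this model differs from every decoupled model. Its initial law differs from that of every coupled model. By Theorem 1 it is not a limit. ∎

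**Example 1.** Here $\eta_d=d^{-1/2}$. Neurons with $\hat w=Z$ have $d\cdot m\to\hat a^2$, $v\to0$ and $\rho\to\|Z\|/|\hat a|$. Neurons with $\hat w=\sqrt dZ$ have $d\cdot m=\hat a^2+\|Z\|^2$, $\rho\to\infty$ and $b=\hat a\|Z\|/\sqrt d$. The law of large numbers gives a deterministic $\Lambda$, and the central limit theorem gives the stated $f^{(0)}$.

Make one step on $(x,+1)$. Only the first group of neurons changes its contribution to the kernel. Put $t=c_0|\hat a|\|x\|^2$. For $\hat a<0$, a gate drops to $\alpha$ when $0<Z^Tx<t$. For $\hat a>0$, it rises to $1$ when $-\alpha t<Z^Tx<0$. By symmetry,
$$\Theta^{(1)}(x,x)-\Theta^{(0)}(x,x)=-\frac{1-\alpha^2}{4}\|x\|^2\,\mathbb E_{\hat a,Z}\big[\hat a^2\mathbf 1\{\alpha t<Z^Tx<t\}\big]<0 .$$

**Example 2.** Here $\eta_d=1$ and $m=d^{-2}\|(\hat a,\hat w)\|^2$. The vector $(u,v\omega)$ is uniform on the sphere and independent of $m$. The function $d\,\mathbb P(m>t)$ converges to $Ct^{-1/2}$ and is bounded by $C't^{-1/2}$. So (11) holds for $\xi=0$, with $\mu=0$ and $\nu$ proportional to $m^{-3/2}dm$ times the uniform law.

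By (8), $f^{(0)}$ is $1/2$-stable. The kernel evolves by C.4. For one step on $(x,+1)$, formula (6) gives
$$\frac{f_{aw}^{(1)}(x)}{c_0^2}\to\|x\|^2\int uv\,\phi'(\omega^Tx)^3\,\omega^Tx\,d\Lambda\qquad\text{as }\gamma_0\to0 .$$
The right side is a non-degenerate stable variable, so $f_{aw}$ does not vanish.

## E Proof of Theorem 3

Take $x_1=e_1+e_2/2$, $x_2=e_1-e_2/2$ and $x_3=2e_1$. Obtain $x_4,x_5,x_6$ by exchanging $e_1$ and $e_2$. Put
$$\xi=(1,1,-1,0,0,0),\qquad\xi'=(0,0,0,1,1,-1),\qquad X=\xi^T\Theta^{(0)}\xi,\qquad X'=\xi'^T\Theta^{(0)}\xi' .$$

Since $x_1+x_2=x_3$, a neuron contributes nothing to $X$ when its gates at these three points agree. So only directions with $|\omega_1|\le|\omega_2|/2$ and $\omega_2\ne0$ contribute to $X$. The corresponding set for $X'$ is disjoint from this one. By (7), $X$ and $X'$ are independent in every Lévy model.

In the Gaussian net, $(X,X')$ is a sum of $d$ independent copies of a pair $(V,V')$ with $VV'=0$, where
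$$V=\sigma^2\hat\eta_a\Big(\sum_i\xi_i\phi(\hat w^Tx_i)\Big)^2+\sigma^2\hat\eta_w\,\hat a^2\Big\|\sum_i\xi_i\phi'(\hat w^Tx_i)x_i\Big\|^2 .$$
The variables $V$ and $V'$ have the same law. Both $\mathbb EV$ and $(\mathbb EV^4)^{1/4}$ lie between positive multiples of $T/d$, with constants depending only on $\alpha$.

Set $Z=(X-d\,\mathbb EV)/(\sqrt d\,\mathbb EV)$, and define $Z'$ likewise. For the net, $\operatorname{Cov}(Z,Z')=-1$, and the fourth moments of $Z$ and $Z'$ are at most $C(\alpha)$. After clipping both variables to $[-R,R]$ for a large $R=R(\alpha)$, their covariance is still at most $-1/2$.

For a Lévy model, the same functions of $X$ and $X'$ have covariance zero. The difference of the clipped covariances is at most $C(R)$ times the distance between the two laws of $(Z,Z')$, in either total variation or the 1-Wasserstein metric. Both distances are therefore at least $c(\alpha)$.

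Finally, the map from the kernel matrix to $(Z,Z')$ has Lipschitz constant at most $C(\alpha)\sqrt d/T$. This gives both bounds. ∎
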